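# Independent Block Randomization: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cluster-based experiment, correlating the assignments of different clusters can lower the variance of the Horvitz–Thompson estimator. Candogan, Chen and Niazadeh (2024) proved that independent block randomization (IBR) asymptotically minimizes the worst-case variance, provided that no cluster is dominant. We give a short, self-contained proof, in which the analysis of the design consists of one variance decomposition and one geometric series. The resulting bound is explicit and holds for every instance. The same argument sharpens their theorems on finitely many cluster sizes and on logarithmic partitions.

## 1 Introduction and Related Literature

An IBR experiment divides the clusters into blocks and treats a random fraction $q$ of each block, independently across blocks. The main theorem of Candogan et al. (2024), henceforth CCN, compares these experiments with arbitrary correlated designs. For cluster sizes $w_1\ge\dots\ge w_n$, the relative loss of the best IBR experiment vanishes as
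$$\varepsilon\triangleq w_1^2\Big/\sum_{i\in[n]}w_i^2$$
tends to zero, and their analysis gives the rate $O(\sqrt\varepsilon)$.

Our proof runs as follows. Every design has worst-case variance at least $\frac14\sum_i w_i^2$. An IBR experiment stays below the same expression once each size is rounded up to the largest in its block and each block is charged for a fixed number of extra clusters. When the blocks are geometric size classes, the rounding is cheap and the extra charges form a geometric series.

**Earlier Analyses of IBR Experiments** CCN give two routes to asymptotic optimality, and we know of no other proof. We worked from their abstract and online appendix rather than the main text, and we quote their results in the form established by the appendix's proofs.

Their first route uses groups of $k$ clusters. It computes the within-block correlation exactly, proves that it is negative, and identifies the worst-case outcomes (Proposition 3.1). It then estimates the resulting rational function of $k$ (Lemma 4.7) and compares each group with the preceding one (Lemma 4.3). With the lower bound of Lemma 4.2, the relative loss is $O(1/k+k\varepsilon)$, which is $O(\sqrt\varepsilon)$ for the best $k$.

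Their second route groups clusters by size. It symmetrizes an optimal solution of a semidefinite relaxation, passes to a smaller positive semidefinite matrix, and bounds the optimal correlations (Theorem 4.9). A comparison with an auxiliary instance then handles logarithmic partitions, at a slower rate (Theorem 4.10).

Our proof, by contrast, needs neither the value nor the sign of the within-block correlation. It never identifies a worst-case outcome or examines an optimal solution of the relaxation. It reaches the rate of the first route with partitions of the second kind, so one argument replaces both. We keep CCN's lower bound and its one-line proof. Their Lemmas 4.2 and 4.7 also imply our Lemma 2.2 with a different constant. Our contribution is the direct proof of its upper bound and the observation that, summed over size classes, it yields all of these results.

**Stratified Sampling** The decomposition (3) below is the standard one for an equicorrelation matrix. When the number of treated clusters is fixed, it is the variance formula for sampling without replacement (Cochran 1977). We bound both of its terms by the elementary fact that a variable confined to an interval of length $M$ has variance at most $M^2/4$ (Popoviciu 1935). Geometric size classes appear in CCN's logarithmic partition and, earlier, in survey sampling (Gunning and Horgan 2004).

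**Minimax Design with Bounded Outcomes** Aronow and Lopatto (2026), Hull (2026) and Sudijono et al. (2026) optimize the estimator together with the design. The first of these also derives its lower bound by averaging over the vertices of a box, and the second uses the equicorrelation structure of exactly balanced blocks. Here the estimator is fixed and uncentered, and the outcome ranges differ across clusters.

## 2 Performance of IBR Experiments

### 2.1 Problem Formulation

Fix $q\in(0,1)$. An experiment is a distribution of $Z\in\{0,1\}^n$ with $\mathbb P[Z_i=1]=q$ for every cluster $i\in[n]$. Cluster $i$ has potential outcomes $y_{i1}\in[0,w_{i1}]$ and $y_{i0}\in[0,w_{i0}]$. The Horvitz–Thompson estimator
$$\hat\tau=\sum_{i\in[n]}\left(\frac{y_{i1}Z_i}{q}-\frac{y_{i0}(1-Z_i)}{1-q}\right)$$
has variance $y^{\mathrm T}\Sigma y$, where $\Sigma$ is the correlation matrix of $Z$ and $y_i=\sqrt{q(1-q)}\big(\frac{y_{i1}}q+\frac{y_{i0}}{1-q}\big)$. Each $y_i$ ranges over an interval $[0,w_i]$, and $w_i$ is called the size of cluster $i$. We assume $w_1\ge\dots\ge w_n>0$. The worst-case variance is
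$$\max_{y\in\times_{i\in[n]}[0,w_i]}y^{\mathrm T}\Sigma y. \tag{1}$$
Let $V^{\rm OPT}$ be the minimum of (1) over all experiments. Let $V^{\rm LB}$ be its minimum over all positive semidefinite matrices with unit diagonal.

Given a partition $\Pi$ of $[n]$, the IBR experiment acts independently on the blocks. In a block of $k$ clusters, it draws $S\in\{\lfloor qk\rfloor,\lceil qk\rceil\}$ with mean $qk$ and treats a uniformly random subset of $S$ clusters. Let $V(\Pi)$ be its worst-case variance, and let $V^{\rm DP}=\min_\Pi V(\Pi)$, which CCN compute by dynamic programming. By definition,
$$V^{\rm LB}\le V^{\rm OPT}\le V^{\rm DP}\le V(\Pi).$$
Throughout, we write
$$W\triangleq\sum_{i\in[n]}w_i^2,\qquad M_B\triangleq\max_{i\in B}w_i,\qquad \kappa\triangleq2+\frac1{q(1-q)}.$$

### 2.2 Asymptotic Optimality

The following is CCN's main theorem with explicit constants.

**Theorem 2.1.** *For every $q\in(0,1)$ and all cluster sizes,*
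$$\frac W4\le V^{\rm LB}\le V^{\rm OPT}\le V^{\rm DP}\le\frac14\Big(\sqrt W+\sqrt\kappa\,w_1\Big)^2.$$
*In particular, with $\varepsilon=w_1^2/W$,*
$$\frac{V^{\rm DP}-V^{\rm LB}}{V^{\rm LB}}\le2\sqrt{\kappa\varepsilon}+\kappa\varepsilon .$$
*Thus, for fixed $q$, the best IBR experiment is asymptotically optimal as $\varepsilon\to0$, with relative loss $O(\sqrt\varepsilon)$.*

We derive it from an inequality that holds for all partitions.

**Lemma 2.2.** *For every partition $\Pi$,*
$$W\le4V^{\rm LB}\le4V(\Pi)\le\sum_{B\in\Pi}\big(|B|+\kappa\big)M_B^2.$$

### 2.3 Simple Partitions

The lemma also strengthens Theorems 4.9 and 4.10 of CCN.

**Corollary 2.3.** *Suppose that the sizes take the values $u_1>\dots>u_K$, and let $\Pi$ have one block for each value. Then*
$$V(\Pi)-V^{\rm LB}\le\frac\kappa4\sum_{j\in[K]}u_j^2.$$

If $n_j$ clusters have size $u_j$, the bound in CCN's Theorem 4.9 is
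$$\sum_{j\in[K]}u_j^2\left(\frac\kappa2+\frac14\min\Big\{n_j,\frac{u_1^2n}{u_j^2n_j}\Big\}\right).$$
Corollary 2.3 halves the first term and removes the second. The loss is therefore bounded independently of $n$, whatever the proportions $n_j/n$.

**Corollary 2.4.** *Let $\delta_1,\delta_2>0$, let $\alpha=1+n^{-\delta_2}$, and let $0\le\bar w\le\sqrt{n^{-1-\delta_1}W}$. Let $\Pi$ put the clusters of size at most $\bar w$ in one block, and group the others by the cells of a geometric grid of sizes with ratio $\alpha$. Then*
$$\frac{V(\Pi)-V^{\rm LB}}{V^{\rm LB}}\le(1+\kappa)n^{-\delta_1}+3n^{-\delta_2}+8\kappa\varepsilon n^{\delta_2}.$$

When $\varepsilon=O(n^{-c})$, CCN's Theorem 4.10 gives $O(n^{-c/4}\ln n)$ with $\delta_1=\delta_2=c/4$. Corollary 2.4 gives $O(n^{-c/4})$ for that choice, and $O(n^{-c/2})$ with $\delta_1=\delta_2=c/2$.

### 2.4 Approximation Ratio

For completeness, we also prove CCN's approximation guarantee (their Lemma 4.3). None of the results above depends on it. Its counting step is theirs, and we claim no simplification of that step. Let $f_q(k)$ be the worst-case variance of one block of $k$ clusters of unit size.

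**Proposition 2.5.** *Let $\Pi_k$ split the sorted clusters into consecutive blocks of $k$ clusters, the last possibly shorter. Then*
$$V(\Pi_k)\le f_q(k)\,\frac{k+3}k\,V^{\rm LB}.$$
*If $qk$ is an integer, then $f_q(k)=\lfloor k^2/4\rfloor/(k-1)$. In particular, $V^{\rm DP}/V^{\rm LB}$ is at most $\frac73$ for $q=\frac12$ and at most $2$ for $q=\frac13$.*

## 3 Proofs

Sections 3.1 and 3.2 contain the entire proof of the main theorem.

### 3.1 Proof of Lemma 2.2

**Lower Bound:** As in CCN, let the $Y_i$ be independent and uniform on $\{0,w_i\}$. For any positive semidefinite $\Sigma$ with unit diagonal, the maximum in (1) is at least
$$\mathbb E\big[Y^{\mathrm T}\Sigma Y\big]=\tfrac14W+\tfrac14w^{\mathrm T}\Sigma w\ge\tfrac14W.$$

**Upper Bound:** Variances add over independent blocks, so consider one block, with $k$ clusters and outcomes $y\in[0,M]^k$. By symmetry, its correlation matrix is $\Sigma=(1-\sigma)I+\sigma\mathbf 1\mathbf 1^{\mathrm T}$ for some $\sigma$, where we take $\sigma=0$ if $k=1$. The number $S$ of treated clusters lies in an interval of length one, so
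$$0\le\rho\triangleq k+k(k-1)\sigma=\frac{\mathbb V\mathrm{ar}[S]}{q(1-q)}\le\frac1{4q(1-q)}. \tag{2}$$
For $k\ge2$, the left inequality gives $-k\sigma\le\frac k{k-1}\le2$. Hence $0\le(1-\sigma)k\le k+2$ for every $k$.

Let $\bar y$ be the mean of the $y_i$. Substituting $\sum_iy_i^2=\sum_i(y_i-\bar y)^2+k\bar y^2$ into $y^{\mathrm T}\Sigma y=(1-\sigma)\sum_i y_i^2+\sigma k^2\bar y^2$ gives
$$y^{\mathrm T}\Sigma y=(1-\sigma)\sum_i(y_i-\bar y)^2+\rho\,\bar y^2. \tag{3}$$
Since $\sum_i(y_i-\bar y)^2\le\sum_i(y_i-M/2)^2\le kM^2/4$ and $\bar y^2\le M^2$, we conclude that
$$4\,y^{\mathrm T}\Sigma y\le\Big(k+2+\frac1{q(1-q)}\Big)M^2=(k+\kappa)M^2.\qquad\square$$

### 3.2 Proof of Theorem 2.1

For $t>0$, let $\Pi$ consist of the nonempty sets among
$$B_j=\Big\{i:\ (1+t)^{-j-1}<w_i^2/w_1^2\le(1+t)^{-j}\Big\},\qquad j=0,1,2,\dots$$
Then $M_{B_j}^2\le(1+t)^{-j}w_1^2\le(1+t)w_i^2$ for every $i\in B_j$. By Lemma 2.2,
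$$4V(\Pi)\le(1+t)W+\kappa w_1^2\sum_{j\ge0}(1+t)^{-j}=(1+t)W+\Big(1+\frac1t\Big)\kappa w_1^2.$$
At $t=\sqrt{\kappa\varepsilon}$, the right-hand side equals $(\sqrt W+\sqrt\kappa\,w_1)^2$. Dividing by $4V^{\rm LB}\ge W$ gives the bound on the relative loss. $\square$

### 3.3 Proof of Corollary 2.3

Sizes are constant within each block, so $\sum_B|B|M_B^2=W\le4V^{\rm LB}$ and $\sum_BM_B^2=\sum_ju_j^2$. Now apply Lemma 2.2. $\square$

### 3.4 Proof of Corollary 2.4

The block of small clusters contributes at most $(n+\kappa)\bar w^2\le(1+\kappa)n^{-\delta_1}W$ to the sum in Lemma 2.2.

Over the other blocks, $\sum_B|B|M_B^2\le\alpha^2W$. The upper endpoints of their cells are distinct terms of a geometric progression with ratio $\alpha$, and none exceeds $\alpha w_1$. Hence, over these blocks,
$$\sum_BM_B^2\le\alpha^2w_1^2\sum_{j\ge0}\alpha^{-2j}=\frac{\alpha^4w_1^2}{\alpha^2-1}.$$
Lemma 2.2 therefore yields
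$$\frac{V(\Pi)}{V^{\rm LB}}\le(1+\kappa)n^{-\delta_1}+\alpha^2+\frac{\kappa\varepsilon\alpha^4}{\alpha^2-1}.$$
The claim follows from $\alpha\le2$ and $2n^{-\delta_2}\le\alpha^2-1\le3n^{-\delta_2}$. $\square$

### 3.5 Proof of Proposition 2.5

To handle the last block, we first show that $f_q(j)\le f_q(k)$ for $j\le k$. Let $S$ count the treated clusters in a block of $j$ clusters. Let $T$ count those among $j$ fixed clusters of a block of $k$. Both are integer-valued with mean $qj$, and with $a=\lfloor qj\rfloor$,
$$\mathbb E[(T-a)(T-a-1)]\ge0=\mathbb E[(S-a)(S-a-1)].$$
Thus $\mathbb V\mathrm{ar}[T]\ge\mathbb V\mathrm{ar}[S]$. Each variance equals $q(1-q)\big(j+j(j-1)\sigma\big)$, where $\sigma$ is the correlation in the respective block. So the correlation matrix of the smaller block is entrywise at most a principal submatrix of that of the larger. Outcomes are nonnegative, so padding them with zeros gives $f_q(j)\le f_q(k)$. By scaling,
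$$V(\Pi_k)\le f_q(k)\sum_{B\in\Pi_k}M_B^2.$$

The block maxima are $w_1,w_{k+1},w_{2k+1},\dots$, and each one after the first satisfies $k\,w_{hk+1}^2\le\sum_{i=(h-1)k+2}^{hk+1}w_i^2$. These index ranges are disjoint and omit $i=1$, so
$$k\sum_{B\in\Pi_k}M_B^2\le W+(k-1)w_1^2\le(k+3)V^{\rm LB}.$$
The last step uses $W\le4V^{\rm LB}$, together with $w_1^2\le V^{\rm LB}$, which follows by taking $y=(w_1,0,\dots,0)$ in (1). This proves the first claim.

If $qk$ is an integer, then $k\ge2$ and $\rho=0$ in (2), so $1-\sigma=\frac k{k-1}$. The convex function (3) attains its maximum over $[0,1]^k$ at a vertex. At a vertex with $h$ ones it equals $h(k-h)/(k-1)$, so $f_q(k)=\lfloor k^2/4\rfloor/(k-1)$. The choices $(q,k)=(\frac12,4)$ and $(\frac13,3)$ give the stated ratios. $\square$
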